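# A Square-Root Law for Tardy Jobs with Two Processing Times and Few Release Dates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $1\mid r_j\mid\sum w_jU_j$, the problem of selecting, among $n$ jobs, a maximum-weight subset that one machine can process between their release dates and due dates. Kaul, Mnich, and Molter (2024) solved it in pseudo-polynomial time with an exponent linear in the number $r_\#$ of distinct release dates. We ask how far this exponent drops when the number $p_\#$ of distinct processing times is small.

For $p_\#=2$, the optimal exponent is $\Theta(\sqrt{r_\#})$ under the Exponential Time Hypothesis (ETH). We give an algorithm with $n^{O(\sqrt{r_\#})}$ arithmetic operations, and a matching lower bound that holds for three weights and unary numbers. For $p_\#=3$ the square root disappears, as ETH excludes exponent $o(r_\#/\log r_\#)$. For binary numbers, arbitrary weights, and $k=p_\#+r_\#$, exponent $O(k^2)$ suffices and ETH excludes exponent $o(k^2/\log k)$. In all lower bounds, the values of the processing times are part of the input.

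## 1 Introduction

Many scheduling instances contain a large number of jobs but little variety: orders arrive on a few dates and come in a few standard sizes. We study how much this helps for $1\mid r_j\mid\sum w_jU_j$, in which jobs with release dates, due dates, and weights compete for one machine and may not be preempted. Let $p_\#$, $w_\#$, $r_\#$, and $d_\#$ count the distinct processing times, weights, release dates, and due dates.

Baptiste [1] solved the case $p_\#=1$ in polynomial time, while Elffers and de Weerdt [9] proved strong NP-hardness for $p_\#=2$. Without release dates, Hermelin et al. [13] obtained running time $n^{O(p_\#)}$. For binary numbers, Heeger and Hermelin [12] showed that this exponent is optimal up to a logarithmic factor under ETH. A generalization with batches is W[1]-hard for $p_\#+r_\#$ [14].

Kaul, Mnich, and Molter [15] examined the four parameters together. For unary numbers, they gave an algorithm with exponent $O(r_\#)$. Their reduction from Bin Packing, combined with the recent lower bound of Bringmann, Dürr, and Węgrzycki [4], shows that this is optimal under ETH. That reduction needs many processing times, however, and the one in [9] needs many release dates. None of these lower bounds says how the exponent depends on $r_\#$ when $p_\#$ is constant.

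**Our Contributions.** We determine this dependence up to a constant factor for two processing times, and up to a logarithmic factor for any larger constant. Throughout, $|\mathcal I|$ is the encoding length of the instance and $f$ is an arbitrary computable function. The lower bounds assume ETH.

- For $p_\#=2$, the problem can be solved with $n^{O(\sqrt{r_\#})}$ arithmetic operations (Theorem 3). It cannot be solved in time $f(r_\#)|\mathcal I|^{o(\sqrt{r_\#})}$, even with three weights and unary numbers (Theorem 1).
- For $p_\#=3$, it cannot be solved in time $f(r_\#)|\mathcal I|^{o(r_\#/\log r_\#)}$, again with three weights and unary numbers (Theorem 1).
- In general, $n^{O(p_\# r_\#)}$ operations suffice (Theorem 3). For binary numbers and arbitrary weights, this product cannot be replaced by the sum $k=p_\#+r_\#$, since time $f(k)|\mathcal I|^{o(k^2/\log k)}$ is impossible (Theorem 2).

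All statements remain true with $d_\#$ in place of $r_\#$.

Theorem 1 includes W[1]-hardness, so it conflicts with [15, Theorem 4], which asserts fixed-parameter tractability for $p_\#+w_\#+r_\#$. That assertion is false unless $\mathsf{FPT}=\mathsf{W}[1]$. Remark 2 gives a two-job instance on which the program used to prove it returns a wrong value.

Our results share one explanation: each processing time behaves like a stack, and each release date pays for a constant number of operations on every stack. Computations with two stacks are planar, while three stacks can realize expanders.

Several ingredients have predecessors. Nested time windows, with one nest per processing time, appear in [9]. The contrast between two and three stacks is known from book embeddings and pushdown graphs [2, 8, 10]. Separator jobs are used in [15, 16]. Section 5 borrows from [12] the idea of reading the clock digit by digit with filler jobs. The exchange argument in Section 6 is the one used for equal processing times [1].

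## 2 Preliminaries

**Scheduling.** We write $[n]=\{1,\dots,n\}$. Job $j\in[n]$ has a positive integer processing time (or *length*) $p_j$, and non-negative integers $r_j$, $d_j$, $w_j$ as its release date, due date, and weight. Its *window* is $[r_j,d_j]$.

Tardy jobs can be appended at the end, so we let a *schedule* $\sigma$ assign integer starting times only to the *early* jobs. The intervals $[\sigma(j),\sigma(j)+p_j)$ must be pairwise disjoint and lie in the respective windows. The *weight* of $\sigma$ is the total weight of its early jobs.

> $1\mid r_j\mid\sum w_jU_j$
>
> **Input:** Jobs $(p_j,r_j,d_j,w_j)$ for $j\in[n]$.
>
> **Task:** Find a schedule of maximum weight.

Reversing time exchanges $r_\#$ and $d_\#$ and preserves the optimum [15, Observation 1]. We therefore only discuss $r_\#$.

**Constraint Satisfaction.** A *binary CSP* consists of a constraint graph, a domain $[\nu]$, and a set of allowed value pairs for each edge. The question is whether the vertices can be given values so that every edge receives an allowed pair.

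**Proposition 1.** *The following hold.*

1. *Binary CSP is W[1]-hard parameterized by the number $h$ of vertices, and under ETH it has no $f(h)\nu^{o(h)}$-time algorithm. This is already true for Clique [5, 7].*
2. *Let $\mathcal G$ be a recursively enumerable graph class of unbounded treewidth. Under ETH, binary CSP with constraint graph $\Gamma\in\mathcal G$ has no $f(\Gamma)\nu^{o(t/\log t)}$-time algorithm, where $t$ is the treewidth of $\Gamma$ [18].*

**Separators and Expanders.** We need two results on graphs.

**Proposition 2 ([17]).** *The vertex set $V$ of a planar graph has a partition $Z,V_1,V_2$ such that $|Z|\le\sqrt{8|V|}$, $|V_1|,|V_2|\le 2|V|/3$, and no edge joins $V_1$ to $V_2$.*

**Proposition 3 ([8, Theorem 2], building on [3]).** *There is a rational $\varepsilon>0$ such that, for infinitely many $h$, there are strictly increasing partial maps $\psi_1,\psi_2,\psi_3$ from $[h]$ to $[h]$ with $|\bigcup_i\psi_i(U)|\ge(1+\varepsilon)|U|$ whenever $|U|\le h/2$.*

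Let $\mathcal E$ be the class of graphs arising from such maps, with vertex set $[h]$ and edges $\{v,\psi_i(v)\}$ for $v\ne\psi_i(v)$. Exhaustive search decides membership in $\mathcal E$ and finds the maps.

A graph $\Gamma\in\mathcal E$ has maximum degree at most 6 and edge expansion at least $\varepsilon$. Its Cartesian square $\Gamma\square\Gamma$ has maximum degree at most 12 and edge expansion at least $\varepsilon/2$ [6]. Bounded-degree expanders have linear treewidth [11]. Hence $\Gamma$ has treewidth $\Theta(h)$ and $\Gamma\square\Gamma$ has treewidth $\Theta(h^2)$.

## 3 Hardness Results for Stack Programs

Both of our reductions start from the same intermediate problem. A *stack program* operates on $c$ stacks of integer registers. It is a fixed sequence of instructions of three kinds:

- $\mathrm{open}(i)$ puts a new register with value 0 on stack $i$.
- $\mathrm{close}(i)$ removes the top register of stack $i$.
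- A *step* chooses a vector $x\in\mathbb Z^c$ with coordinate sum zero from a given set. For every $i$, it adds $x_i$ to the top register of stack $i$.

Let $m$ be the number of steps and $X_\ell\subseteq\{-N,\dots,N\}^c$ the set of step $\ell$. Every register is eventually closed. Its *lifetime* is the nonempty interval of steps during which it exists. The bottom register of each stack has lifetime $[m]$. A *run* is a choice of $x_\ell\in X_\ell$ for all $\ell$. It is *accepting* if every register has value 0 when it is closed.

The sets $X_\ell$ are described by *tests* $T_1,\dots,T_D\subseteq[c]$, which have size at most three and together cover $[c]$. A zero-sum vector lies in $X_\ell$ if, for each $s$, its restriction to $T_s$ occurs in an explicit list $X_{\ell,s}\subseteq\{-N,\dots,N\}^{T_s}$. For $c\le3$ we use the single test $[c]$.

**Lemma 1.** *In each case below, a binary CSP with domain $[\nu]$ can be transformed in time $f(h)\nu^{O(1)}$ into a stack program with $N=\nu^2$ that has an accepting run if and only if the CSP is satisfiable.*

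1. *For any constraint graph on $h$ vertices, $c=2$ and $m=O(h^2)$.*
2. *For a constraint graph $\Gamma\in\mathcal E$ on $h$ vertices, $c=3$ and $m=O(h)$.*
3. *For a constraint graph $\Gamma\square\Gamma$, where $\Gamma\in\mathcal E$ has $h$ vertices, $c=3h$, $D\le4h$, and $m=O(h)$.*

*Proof.* Represent each vertex $v$ by two *tokens* $a_v$ and $b_v$, each stored in a register. Token $a_v$ has domain $\{1,\dots,\nu\}$. Token $b_v$ has domain $\{\nu,2\nu,\dots,\nu^2\}$, where $\nu\alpha$ encodes the value $\alpha$.

Let $\mathcal R_{uv}$ be the set of pairs allowed for $(a_u,b_v)$. It expresses equality of the encoded values if $u=v$, and the given constraint if $uv$ is an edge. Otherwise it contains all pairs.

A *transfer* from $i$ to $i'$ is a step that subtracts an amount from the top of stack $i$ and adds it to the top of stack $i'$. We use four macros.

- **Create** a token: execute $\mathrm{open}(1)$, then transfer an element of its domain from 2 to 1.
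- **Delete** the top token of stack 1: transfer an element of its domain from 1 to 2, then execute $\mathrm{close}(1)$.
- **Move** the top token of stack $i$ to stack $i'$: execute $\mathrm{open}(i')$, transfer an element of its domain from $i$ to $i'$, and execute $\mathrm{close}(i)$. In an accepting run, this preserves the value and verifies that it lies in the domain.
- **Cross** $a_u$ and $b_v$, which are on top of stacks $i$ and $i'$: transfer an amount $\alpha'-\beta'$ with $(\alpha',\beta')\in\mathcal R_{uv}$ from $i$ to $i'$. Now regard the top of $i$ as $b_v$ and the top of $i'$ as $a_u$. Move each of them to the other stack and back.

Suppose the values before a crossing are $\alpha$ and $\beta$. After the transfer, $b_v$ holds $\beta'+(\alpha-\alpha')$ and $a_u$ holds $\alpha'+(\beta-\beta')$. The first number is a multiple of $\nu$ only if $\alpha=\alpha'$. The second lies in $[\nu]$ only if $\beta=\beta'$. Thus a crossing can succeed exactly when $(\alpha,\beta)\in\mathcal R_{uv}$, and it then exchanges the two tokens without changing their values.

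Each program first creates all tokens on stack 1. At the end it returns them to stack 1 and deletes them, which restores the bottom register of stack 2 to zero. It remains to describe the crossings in between.

(1) Read stack 1 upwards and then stack 2 downwards. Moves leave this sequence of tokens unchanged, and a crossing exchanges two neighbors in it. Start from $a_1,\dots,a_h,b_1,\dots,b_h$. Carry $a_h$ past all $b_v$, then $a_{h-1}$, and so on. Much as in Grid Tiling [7], this checks all $h^2$ relations with $O(h^2)$ macros.

(2) Arrange $a_1,\dots,a_h$ on stack 1 and $b_1,\dots,b_h$ on stack 2, both from the top down. For each $\psi\in\{\mathrm{id},\psi_1,\psi_2,\psi_3\}$, visit the pairs $(v,\psi(v))$ in increasing order. For each pair, move all tokens above $a_v$ and $b_{\psi(v)}$ to stack 3, and then cross these two tokens twice. As $\psi$ is increasing, no token is moved away before it is needed. After the last pair, undo the moves. Each map takes $O(h)$ macros.

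(3) For each $u\in[h]$, take the program from (2) for the vertices $(u,1),\dots,(u,h)$ and the constraints among them. These programs differ only in their sets $X_\ell$. Run them in lockstep on disjoint triples of stacks, with one test per triple.

For each of the at most $3h$ edges $uu'$ of $\Gamma$, add a test consisting of the first stacks of programs $u$ and $u'$. In the step that creates the tokens $a_v$, its list is the constraint between $(u,v)$ and $(u',v)$. In all other steps it allows every pair. ∎

**Loads.** Let $S=cN$. A *load* is a vector $y\in\mathbb N_0^c$ with coordinate sum $S$. Put $\bar y=(N,\dots,N)$ and $Y_\ell=\bar y+X_\ell$. A sequence of loads $y_1,\dots,y_m$ is *covering* if

$$\sum_{\ell\in J}y_{\ell,i}\ge N|J| \tag{1}$$

for every register, where $i$ is its stack and $J$ its lifetime. The sequence is *exact* if equality always holds.

Let $\delta_\ell\in\mathbb N^c$ be the vector of stack heights in step $\ell$, and put $\Lambda=1+3S\max_{\ell,i}\delta_{\ell,i}$. Time windows will only enforce the inequalities (1). The next lemma lets a single linear function turn all of them into equations.

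**Lemma 2.** *A run $(x_\ell)$ is accepting if and only if $(\bar y+x_\ell)$ is exact. Every covering sequence satisfies*

$$\sum_\ell y_\ell=m\bar y\qquad\text{and}\qquad\sum_\ell\delta_\ell\cdot y_\ell\ge\sum_\ell\delta_\ell\cdot\bar y,$$

*and the inequality is tight if and only if the sequence is exact.*

*Proof.* For a register on stack $i$ with lifetime $J$, the sum $\sum_{\ell\in J}x_{\ell,i}$ adds up the final values of this register and of all registers opened above it. By induction on the nesting, all these sums vanish if and only if all final values do.

For a covering sequence, the bottom registers give $\sum_\ell y_\ell\ge m\bar y$ in every coordinate. Both sides have coordinate sum $mS$, so they are equal. Finally, $\sum_\ell\delta_\ell\cdot(y_\ell-\bar y)$ is the total slack of the inequalities (1). ∎

**Bins and Units.** In both reductions, the time horizon consists of $m$ *bins* of a common length $L$. Between two consecutive bins lies the window of a *separator* job, which is exactly as long as that job.

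For every step $\ell$ and stack $i$ we create $N$ *units of kind $i$*, owned by the top register of stack $i$ in step $\ell$. A unit will be one job or a bundle of jobs. Its window extends from the start of the first bin to the end of the last bin in its owner's lifetime.

**Observation 1.** *If $(y_\ell)$ is exact, the units can be assigned to bins within their windows so that bin $\ell$ receives $y_{\ell,i}$ units of kind $i$. Moreover, for every register on stack $i$ with lifetime $J$, at least $N|J|$ units of kind $i$ are confined to the bins in $J$.*

For the first claim, let the top register supply the units in each step. By exactness, every register supplies as many units as it owns. For the second claim, take the units created for stack $i$ and the steps in $J$.

We also add *local* jobs, whose windows lie inside one bin. When we discuss a single bin, time is measured from its start.

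## 4 Unary $1\mid r_j\mid\sum w_jU_j$ with Two or Three Processing Times

This section proves our main lower bounds.

**Theorem 1.** *Restrict $1\mid r_j\mid\sum w_jU_j$ to unary numbers and $w_\#=3$.*

1. *For $p_\#=2$, the problem is W[1]-hard parameterized by $r_\#$, and under ETH it has no $f(r_\#)|\mathcal I|^{o(\sqrt{r_\#})}$-time algorithm.*
2. *For $p_\#=3$, under ETH it has no $f(r_\#)|\mathcal I|^{o(r_\#/\log r_\#)}$-time algorithm.*

We simulate a program with $c\in\{2,3\}$ stacks using $c$ processing times. The load of a bin will be visible as the remainder of the clock modulo the shortest processing time.

Put $(e_1,e_2,e_3)=(0,1,S+1)$ and $p=(S+1)^2$. For a load $y$, define

$$\varphi(y)=\sum_{i=1}^c e_iy_i,\qquad \gamma_\ell(y)=2\bigl(\Lambda\varphi(y)+\delta_\ell\cdot y\bigr).$$

The map $\varphi$ is injective on loads and takes values in $\{0,\dots,p-1\}$. Since $0<\delta_\ell\cdot y<\Lambda$, we have

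$$\varphi(y)<\varphi(y')\implies\gamma_\ell(y)<\gamma_\ell(y'). \tag{2}$$

Further, let

$$M=6\Lambda p,\qquad Q=mM+1,\qquad R=SQp,\qquad G=\sum_\ell\gamma_\ell(\bar y).$$

Note that $0<\gamma_\ell(y)<M/3$.

*Short* jobs have length $p$. *Long* jobs have length $Qp+e_i$ for some $2\le i\le c$. We write $q=Qp+1$. Separators have length $q$, and bins have length

$$L=R+q+(M+1)p-1 .$$

A unit of kind 1 consists of $Q$ short jobs. A unit of kind $i\ge2$ is one job of length $Qp+e_i$. We add $2G$ short *ballast* jobs whose window is the whole horizon. Ballast jobs and the jobs of units are called *global*.

Bin $\ell$ has the following local jobs.

| Jobs | Length | Release date | Due date |
|---|---|---|---|
| one *slider* | $q$ | $R$ | $L$ |
| $M-2$ *fillers* | $p$ | $R$ | $R+q$ |
| *probe* $t$, for $1\le t<M/3$ | $p$ | $R+q$ | $R+q+(M-3t+1)p+\theta_t$ |

Here $\theta_t=\varphi(y)$ if $t=\gamma_\ell(y)$ for some $y\in Y_\ell$, and $\theta_t=-1$ otherwise. This is well defined by (2). Probe $t$ is due at least $2p$ later than probe $t+1$.

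Fillers have weight 1 and all other short jobs have weight 2. Long jobs have weight $H$, which exceeds the total weight of the short jobs by one. With $n_{\rm long}$ denoting the number of long jobs, the target weight is

$$W=Hn_{\rm long}+2mNQ+mM+3G .$$

**Observation 2.** *The instance has $p_\#=c$, $w_\#=3$, and $r_\#\le4m$. Its unary encoding can be computed in time polynomial in $N$ and the size of the program.*

We verify the two directions separately.

**Lemma 3.** *If the program has an accepting run, then there is a schedule of weight $W$.*

*Proof.* Let $y_\ell\in Y_\ell$ be the corresponding exact sequence and put $g_\ell=\gamma_\ell(y_\ell)$. Lemma 2 gives $\sum_\ell g_\ell=G$. Schedule all separators and distribute the units as in Observation 1. In bin $\ell$, process the following without idle time:

1. its units, which end at time $R+\varphi(y_\ell)$;
2. $M-3g_\ell$ fillers;
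3. the slider;
4. probes $g_\ell,g_\ell-1,\dots,1$, in this order;
5. $2g_\ell$ ballast jobs.

The fillers end before $R+(M+1)p<R+q$. Probe $g_\ell$ ends exactly at its due date, so the remaining probes are early as well. The last job ends at $R+q+Mp+\varphi(y_\ell)\le L$. All release dates are respected.

All long jobs and all global jobs are early. The early short jobs have total weight

$$2(mNQ+2G)+(mM-3G)+2G=2mNQ+mM+3G.\qquad∎$$

**Lemma 4.** *If there is a schedule of weight at least $W$, then the program has an accepting run.*

*Proof.* By the choice of $H$, every long job is early. Hence each early job other than a separator lies in one bin.

*Two inequalities for one bin.* Fix a bin $\ell$. Its slider starts in $[R,R+(M+1)p)$, and $(M+1)p\le Qp<q$. Therefore all early fillers precede the slider and all early probes follow it. No long job fits after the slider, and at most $S$ fit before it.

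For $i\ge2$, let $y_i$ be the number of units of kind $i$ in the bin. Setting $y_1=S-\sum_{i\ge2}y_i$ gives a load $y$. Write the number of short global jobs in the bin as $Qy_1+z$, where the integer $z$ may be negative. Let $u$ and $g$ be the numbers of early fillers and probes.

The jobs in the bin have total length

$$R+q+\varphi(y)+(z+u+g)p. \tag{3}$$

This is at most $L$, so

$$z+u+g\le M. \tag{4}$$

Let $C$ be the completion time of the slider. If $g\ge1$, then some early probe has index at least $g$ and is thus due no later than probe $g$. Consequently,

$$R+q+up\le C\le R+q+(M-3g)p+\theta_g. \tag{5}$$

Since $\theta_g<p$, it follows that

$$u+3g\le M. \tag{6}$$

If $g=0$, then (6) holds strictly, because $u\le M-2$.

*The case of equality.* Suppose that both (4) and (6) are tight. Then $g\ge1$ and $z=2g$. By the left inequality in (5), at most $M-u$ short jobs follow the slider. Subtracting their length from (3) yields $C\ge R+q+up+\varphi(y)$. The right inequality in (5) now gives $\varphi(y)\le\theta_g$.

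In particular $\theta_g\ge0$. So $g=\gamma_\ell(y^*)$ for some $y^*\in Y_\ell$ with $\varphi(y)\le\varphi(y^*)$. By (2) and the injectivity of $\varphi$,

$$\gamma_\ell(y)\le g,\quad\text{with equality only if } y\in Y_\ell. \tag{7}$$

*Summing over the bins.* We now index these quantities by $\ell$. All long jobs are early, so $\sum_\ell y_{\ell,1}=mN$. There are $mNQ+2G$ short global jobs, so $\sum_\ell z_\ell\le2G$.

The early short jobs have weight $2mNQ+\sum_\ell(2z_\ell+u_\ell+2g_\ell)$. By (4) and (6),

$$2\sum_\ell(2z_\ell+u_\ell+2g_\ell)=\sum_\ell\bigl(3z_\ell+(z_\ell+u_\ell+g_\ell)+(u_\ell+3g_\ell)\bigr)\le6G+2mM .$$

Reaching $W$ requires equality. Thus (4) and (6) are tight in every bin, and $\sum_\ell z_\ell=2G$. This means that all global jobs are early and that $\sum_\ell g_\ell=G$.

The sequence $(y_\ell)$ is covering. For $i\ge2$, inequality (1) follows directly from Observation 1. For $i=1$, that observation gives

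$$\sum_{\ell\in J}(Qy_{\ell,1}+z_\ell)\ge QN|J|.$$

As $\sum_{\ell\in J}z_\ell\le mM<Q$, integrality yields (1).

Finally, (7) and Lemma 2 give

$$G=\sum_\ell g_\ell\ge\sum_\ell\gamma_\ell(y_\ell)\ge\sum_\ell\gamma_\ell(\bar y)=G .$$

Tightness of the first inequality implies $y_\ell\in Y_\ell$ for all $\ell$. Tightness of the second implies that $(y_\ell)$ is exact. Hence $(y_\ell-\bar y)$ is an accepting run. ∎

*Proof of Theorem 1.* Combine Lemmas 1, 3, and 4 with Observation 2. Case 1 of Lemma 1 gives $p_\#=2$ and $r_\#=O(h^2)$, so Proposition 1(1) implies the first claim. Case 2 gives $p_\#=3$ and $r_\#=O(h)$ for constraint graphs of treewidth $\Theta(h)$, so Proposition 1(2) implies the second. ∎

**Remark 1.** One weight can be traded for one processing time. Lemma 3 uses an even number of fillers in each bin, so the fillers can be glued in pairs into jobs of length $2p$ and weight 2. Lemma 4 still applies after splitting them again. Thus Theorem 1(1) also holds with $p_\#=3$ and $w_\#=2$.

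**Remark 2.** The conflict with [15, Theorem 4] originates in Lemma 5 of that paper, which converts solutions of a mixed integer linear program into schedules. Take two unit-weight jobs with $(p_j,r_j,d_j)=(1,1,2)$ and $(3,0,4)$. The second job covers $[1,3]$ whenever it is early, so the optimum is 1.

In the notation of [15], select both jobs and count the first in the first interval. Let the second overlap the due date 2 with $o_a^1=1$ and $o_b^1=2$. This satisfies their constraints (6)–(12) and has value 2. In particular, their constraint (11) for release date 1 and due date 2 reads $1+1-3\le1$, where the negative term hides the collision.

## 5 $1\mid r_j\mid\sum w_jU_j$ parameterized by $p_\#+r_\#$

With unary numbers, the exponent is $O(r_\#)$ regardless of $p_\#$ [15]. With one release date, it is $O(p_\#)$ regardless of the encoding [13]. We show that these two bounds have no common generalization with a linear exponent.

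**Theorem 2.** *Under ETH, $1\mid r_j\mid\sum w_jU_j$ with binary numbers and arbitrary weights has no $f(k)|\mathcal I|^{o(k^2/\log k)}$-time algorithm, where $k=p_\#+r_\#$.*

We simulate an arbitrary stack program, evaluating all $D$ tests of a step after a single release date.

Let $K=(S+1)^3$ and $B=K^D$. For $v\in\{0,\dots,S\}^{T_s}$, let $\varphi_s(v)<K$ be the number whose base-$(S+1)$ digits are the entries of $v$. Choose sets $T'_s\subseteq T_s$, possibly empty, that partition $[c]$, and define

$$\gamma_{\ell,s}(v)=\Lambda\varphi_s(v)+\sum_{i\in T'_s}\delta_{\ell,i}v_i .$$

The last sum lies in $[0,\Lambda)$, so $\gamma_{\ell,s}$ increases strictly with $\varphi_s$. We apply both functions to loads by restricting to $T_s$. Put

$$G=\sum_{\ell,s}\gamma_{\ell,s}(\bar y),\qquad \varphi(y)=\sum_{s=1}^DK^{D-s}\varphi_s(y)<B .$$

Then $\varphi(y)=e\cdot y$ for a vector $e\in\mathbb N_0^c$. Let $Y_{\ell,s}$ be the list $X_{\ell,s}$ with $N$ added to all entries, and let $P_s=\sum_{s'=1}^s2^{s'}B=(2^{s+1}-2)B$.

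A unit of kind $i$ is one job of length $Q+e_i$, where $Q$ is fixed below. Separators have length $Q$. We put $R=SQ$ and $L=R+P_D+B-1$.

All local jobs of bin $\ell$ are released at time $R$. They form $D$ *stages*. Stage $s$ contains:

- $K-1$ fillers of length $K^{D-s}$, with due date $R+P_s+B-1$;
- for each $v\in Y_{\ell,s}$, a probe of length $2^sB$, with *penalty* $\gamma_{\ell,s}(v)$ and due date
$$R+P_s+B-1-(K-1-\varphi_s(v))K^{D-s}.$$

Let $Q$ be $P_D+B$ plus the total length of all local jobs in all bins. With $H=G+\Lambda K$, job $j$ has weight $Hp_j$, reduced by its penalty if it is a probe. All weights are positive. The target is $W=H\Delta-G$, where $\Delta=mL+(m-1)Q$ is the length of the horizon.

**Observation 3.** *The instance has $p_\#\le c+2D+1$ and $r_\#\le3m$. Its binary encoding can be computed in time polynomial in $N$ and the size of the program.*

For a load $y$, let $F_s(y)$ be obtained from $\varphi(y)$ by raising the first $s$ of its $D$ base-$K$ digits to $K-1$. Then $F_0(y)=\varphi(y)$ and

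$$B-K^{D-s}\le F_s(y)=F_{s-1}(y)+(K-1-\varphi_s(y))K^{D-s}\le B-1. \tag{8}$$

**Lemma 5.** *If the program has an accepting run, then there is a schedule of weight $W$.*

*Proof.* Schedule all separators and distribute the units as in Observation 1. In a bin with load $y$, first process the units, which end at $R+\varphi(y)$. Then, for $s=1,\dots,D$, process the probe $y|_{T_s}$ followed by $K-1-\varphi_s(y)$ fillers of stage $s$.

Stage $s$ ends at $R+P_s+F_s(y)$. By (8), its probe and fillers are early, and stage $D$ ends at $L$. So the machine is never idle. By Lemma 2, the penalties sum to $G$. ∎

**Lemma 6.** *If there is a schedule of weight at least $W$, then the program has an accepting run.*

*Proof.* Since $H>G$, the machine is never idle, and the penalties of the early probes sum to at most $G$.

Units and separators have total length at most $\Delta$. Each of them is longer than all local jobs together, so all of them are early. There are $mS$ units and $L<(S+1)Q$, so each bin contains exactly $S$ units. By Observation 1, counting them by kind gives a covering sequence of loads $(y_\ell)$.

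Fix a bin $\ell$ and write $y=y_\ell$. No unit fits after time $R$, so the early local jobs fill exactly the interval $[R+\varphi(y),L]$. This interval has length $P_D+B-1-\varphi(y)\ge P_D$.

At most one probe per stage is early, because $2\cdot2^sB>P_s+B-1$. All fillers of the bin together have length $B-1$, which is less than the length of any probe. Hence exactly one probe per stage is early, and the early fillers have total length $B-1-\varphi(y)$. By the uniqueness of base-$K$ expansions, stage $s$ has exactly $K-1-\varphi_s(y)$ early fillers.

Let $v$ be the early probe of stage $s$. Its due date is at least $R+P_s$, which exceeds the due dates of all previous stages. So this probe and the early jobs of those stages all fit between $R+\varphi(y)$ and its due date. That is,

$$F_{s-1}(y)+(K-1-\varphi_s(v))K^{D-s}\le B-1 .$$

The left side equals $F_s(y)+(\varphi_s(y)-\varphi_s(v))K^{D-s}$. By (8), this forces $\varphi_s(y)\le\varphi_s(v)$. The penalty of $v$ is therefore at least $\gamma_{\ell,s}(y)$, with equality only if $y|_{T_s}=v\in Y_{\ell,s}$.

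The total penalty is thus at least $\sum_{\ell,s}\gamma_{\ell,s}(y_\ell)$, which is at least $G$ by Lemma 2. Both bounds must be tight. Hence every $y_\ell$ lies in $Y_\ell$ and the sequence is exact. ∎

*Proof of Theorem 2.* Apply the construction to case 3 of Lemma 1. Observation 3 gives $k=O(h)$, while the constraint graph has treewidth $\Theta(h^2)$. The claim follows from Lemmas 5 and 6 and Proposition 1(2). ∎

## 6 An Algorithm for $1\mid r_j\mid\sum w_jU_j$ parameterized by $r_\#$

We now simulate in the opposite direction and show that the square root in Theorem 1 is attained.

**Theorem 3.** *The problem $1\mid r_j\mid\sum w_jU_j$ can be solved with $n^{O(p_\# r_\#)}$ arithmetic operations on numbers of polynomial bit length. If $p_\#=2$, then $n^{O(\sqrt{r_\#})}$ such operations and polynomial space suffice.*

Index the jobs so that $d_1\le\dots\le d_n$, and group them into $c=p_\#$ *classes* by length. In this section, let $k=r_\#$ and let $\rho_1<\dots<\rho_k$ be the release dates. Job $j$ has *level* $\lambda(j)$, where $r_j=\rho_{\lambda(j)}$.

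We describe an automaton that builds a schedule from left to right. It maintains a current level $\ell$ and a clock $t$. For each class it also maintains a partition of $[\ell]$ into intervals, called *blocks*. Each block has a *counter* in $\{0,\dots,n\}$, and is recorded by its first level and this counter. Intuitively, a job is used up once the counter of the block containing its level, in its class, reaches its index.

In each class, the block containing $\ell$ is *active*. The *state* consists of $\ell$, $t$, and the $c$ active blocks. The other blocks of class $i$ lie on stack $i$, with higher levels on top.

Initially $\ell=1$, $t=\rho_1$, and all counters are 0. There are four moves.

- **Skip:** increase an active counter that is below $n$ by one.
- **Process $j$:** this requires that the active block of $j$'s class contains $\lambda(j)$ and has counter $j-1$, and that $t+p_j\le d_j$. Set this counter to $j$, add $p_j$ to $t$, and gain $w_j$.
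- **Merge:** if the top block of stack $i$ has the same counter as the active block of class $i$, pop it and unite the two blocks.
- **Release:** if $\ell<k$, push all active blocks, increase $\ell$ by one, and set $t\leftarrow\max\{t,\rho_\ell\}$. In each class, $\{\ell\}$ becomes the active block, with counter 0.

A run of the automaton is *complete* if it ends with $\ell=k$ and empty stacks.

**Lemma 7.** *The maximum gain of a complete run equals the maximum weight of a schedule.*

*Proof.* In any run, the counter that applies to a given level and class never decreases. So each job is processed at most once. When $j$ is processed, $t\ge\rho_\ell\ge r_j$ and $t+p_j\le d_j$. Thus every run yields a schedule whose weight is its gain.

Conversely, among the optimal schedules choose $\sigma$ to maximize $\sum j\,\sigma(j)$, summed over the early jobs. For early jobs $j,j'$ of the same class,

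$$r_j\le\sigma(j')<\sigma(j)\implies j'<j. \tag{9}$$

Otherwise $d_j\le d_{j'}$, and exchanging the two jobs would keep both early and increase the sum.

We process the early jobs in the order of their starting times and maintain the following invariant. In each class, the counter at level $\lambda\le\ell$ is the largest index of a job of that class processed while the current level was at least $\lambda$, or 0 if there is none. In particular, counters are non-increasing in the level.

To handle the next job $j$, apply Release until $\rho_\ell$ is the last release date not exceeding $\sigma(j)$. Then $\ell\ge\lambda(j)$, and inductively $t\le\sigma(j)$. A job $j'$ of the same class that was processed while the current level was at least $\lambda(j)$ satisfies $r_j\le\sigma(j')<\sigma(j)$. So by (9) and the invariant, the counter at level $\lambda(j)$ in this class is below $j$.

In this class, apply Merge whenever possible and Skip otherwise. Stop when the active counter is $j-1$ and no Merge is possible. By monotonicity, the active block now consists of exactly those levels whose counter was below $j$. These include $\lambda(j)$. We can therefore process $j$, which restores the invariant.

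After the last job, perform the remaining Release moves. Then raise the counters to $n$, merging whenever possible. This completes the run. ∎

The clock is always a release date plus the total length of some set of jobs. We restrict it to these at most $k(n+1)^c$ values.

**Observation 4.** *For $c=2$ there are $n^{O(1)}$ states, and a complete run has exactly $2(k-1)$ pushes and $2(k-1)$ pops.*

It remains to optimize over runs with two stacks and few stack operations. The pattern of pushes and pops forms a planar graph. This graph is not known in advance, so we guess its separators.

**Lemma 8.** *Consider a directed graph with $E$ arcs, each carrying a gain and at most one instruction to push or pop a specified symbol on one of two stacks. Call a walk legal if it leads from a given start vertex to a given set of final vertices, its instructions can be executed from empty stacks, and it ends with empty stacks. A legal walk with $m$ arcs and maximum gain can be found with $(Em)^{O(\sqrt m)}$ operations and polynomial space.*

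*Proof.* A *label* for a position $t\in[m]$ consists of an arc $e_t$ and numbers $\alpha_t^i,\beta_t^i\in\{0,\dots,m\}$ for $i=1,2$. These are meant to be the positions at which the top symbol of stack $i$ was pushed, before and after $e_t$ respectively. The value 0 stands for an empty stack. A labeling is *valid* if the following conditions hold.

1. Arc $e_1$ leaves the start vertex, $e_m$ enters a final vertex, and $\alpha_1^i=\beta_m^i=0$. For $t<m$, arc $e_{t+1}$ begins where $e_t$ ends, and $\alpha_{t+1}^i=\beta_t^i$.
2. If $e_t$ does not use stack $i$, then $\beta_t^i=\alpha_t^i$. If it pushes on stack $i$, then $\beta_t^i=t$.
3. If $e_t$ pops a symbol from stack $i$, then $u=\alpha_t^i$ is nonzero, $e_u$ pushes that symbol on stack $i$, and $\beta_t^i=\alpha_u^i$. We say that $t$ *refers to* $u$.

Every legal walk has a valid labeling. Conversely, in a valid labeling, induction on $t$ shows that $e_1,\dots,e_t$ can be executed and that the numbers have their intended meaning. So valid labelings correspond to legal walks.

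Given a valid labeling, join consecutive positions, and join each pop to the position it refers to. This graph is planar. Indeed, place the positions on a line, and draw the references of stack 1 above it and those of stack 2 below it. References of the same stack do not cross.

We use a recursive procedure. It receives a set $V$ of unlabeled positions and a disjoint set $F$ of labeled positions, initially $V=[m]$ and $F=\emptyset$. It returns 0 if $V$ is empty. Otherwise it tries

- every $Z\subseteq V$ with $|Z|\le\sqrt{8|V|}$;
- every labeling of $Z$ whose references point into $V\cup F$ and that satisfies all conditions involving only positions in $F\cup Z$;
- every partition of $V\setminus Z$ into $V_1,V_2$, each of size at most $2|V|/3$, that does not separate two consecutive positions.

For each choice, it adds the gains on $Z$ to the results of the calls $(V_1,F\cup Z)$ and $(V_2,F\cup Z)$. It returns the best total with the corresponding labels, or $-\infty$ if no choice succeeds.

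*Correctness.* Consider the tree of calls that produces a returned labeling. Each position is labeled in exactly one call. If two positions are consecutive, or one refers to the other, our restrictions ensure that their calls coincide or that one is an ancestor of the other. Every condition involves at most two positions related in this way, so it is checked. The labeling is therefore valid.

Conversely, take an optimal valid labeling and apply Proposition 2 recursively to its planar graph. In each resulting call, all neighbors of $V$ lie in $V\cup F$. The separator, its labels, and the two sides are therefore among the choices tried. So the optimum is attained.

*Running time.* At depth $d$ we have $|V|\le(2/3)^dm$. Hence the depth is $O(\log m)$, and the bounds $\sqrt{8(2/3)^dm}$ on $|Z|$ sum to $O(\sqrt m)$. There are $E(m+1)^4$ labels. Multiplied over all depths, the numbers of choices for $Z$ and its labels give $(Em)^{O(\sqrt m)}$.

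Every position next to $V\setminus Z$ lies in $V\cup F$. So $V\setminus Z$ consists of at most $|F|+|Z|+1=O(\sqrt m)$ maximal intervals, and there are $2^{O(\sqrt m)}$ partitions to try. Over all depths these contribute a factor $m^{O(\sqrt m)}$. Depth-first evaluation uses polynomial space. ∎

*Proof of Theorem 3.* A state together with its stack contents can take $n^{O(ck)}$ values. The moves form an acyclic graph on these configurations, because each move increases $\ell$, or keeps $\ell$ and removes a block, or keeps all blocks and raises a counter. By Lemma 7, a longest-path computation proves the first claim.

Now let $c=2$. The Skip and Process moves form an acyclic graph on the $n^{O(1)}$ states. For every pair of states joined by a possibly empty sequence of these moves, create one arc carrying the maximum gain of such a sequence. Add the Merge moves as popping arcs. Represent each Release move by two pushing arcs through an auxiliary vertex. The final vertices are the states with $\ell=k$.

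By Observation 4, every complete run gives a legal walk with at most $8k$ arcs and at least the same gain. Loops of gain zero pad it to exactly $8k$ arcs. Conversely, every legal walk expands to a complete run of the same gain. Lemmas 7 and 8 prove the second claim. ∎

Since $r_\#\le n$, every instance with two processing times can be solved with $2^{O(\sqrt n\log n)}$ operations. Under ETH this is optimal up to the logarithm in the exponent, because the reduction in [9] turns a formula with $v$ variables and $O(v)$ clauses into $O(v^2)$ jobs.

## 7 Conclusion

Under ETH, the exponent for $1\mid r_j\mid\sum w_jU_j$ as a function of $r_\#$ is constant for one processing time, $\Theta(\sqrt{r_\#})$ for two, and linear up to a logarithmic factor for any larger fixed number. We close with three questions.

- Is the problem fixed-parameter tractable in $r_\#$ when $p_\#=w_\#=2$? Theorem 1 and Remark 1 give W[1]-hardness as soon as either number is three.
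- What are the exact exponents in Theorem 1(2) and Theorem 2? Both logarithmic gaps come from Proposition 1(2).
- Does Theorem 2 hold with a constant number of weights?
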